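\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\est}{\hat\theta_q}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{Sharp dimension-free bounds for estimating non-even Schatten norms from one Gaussian sketch}
\author{Claude}
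\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately $\|A\|_q^q$, the $q$-th power of a Schatten norm, can be estimated from the product of $A$ with $k$ standard Gaussian vectors. For even $q$, unbiased estimators with dimension-free variance bounds are known. We construct an estimator for every real $q>0$, including the nuclear norm, and bound its error in probability, for large $k$, in terms of $k$ and the singular values $\sigma_i$ of $A$ alone. When $q$ is not an even integer, the bound is locally minimax at every matrix: over an explicit class of matrices dominated by $A$, no estimator that sees only the sketch does better, up to a $q$-dependent factor in the error and an absolute factor in $k$. For example, over all matrices with $\sigma_i\le i^{-\beta}$, where $\beta>\max\{1/4,1/q\}$, the optimal error for non-even $q$ has order $k^{-1/2}+k^{1-\beta q}(\log k)^{1/\beta-q}$.
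\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $q>0$ be a real number. Our goal is to approximate
\[
\|A\|_q^q=\sigma_1^q+\sigma_2^q+\cdots .
\]
The case $q=1$ is the nuclear norm, and $q<1$ gives the quasi-norms that serve as surrogates for the rank. If $A$ and $A^T$ can be applied repeatedly, stochastic trace estimation handles every $q$; see the survey~\cite{MT}.

In the \emph{sketching model} the only available information is $Y=A\Omega$, where $\Omega\in\R^{n\times k}$ has i.i.d.\ $N(0,1)$ entries. Equivalently, one observes $k$ samples from $N(0,AA^T)$. For even $q$, the quantity $\|A\|_q^q$ is a polynomial in $A$, and unbiased estimators were given by Li, Nguyen, and Woodruff~\cite{LNW} and by Kong and Valiant~\cite{KV}. Chu and Cortinovis~\cite{CC} showed that the variance of the latter can be bounded through the singular values alone, and that it equals
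\begin{equation}\label{eq:CC}
\frac{q^2}{2k}\|A\|_{2q}^{2q}+O(k^{-2}).
\end{equation}
Thus even Schatten norms of a numerically low-rank matrix are easy to estimate, however large the matrix is. An exact variance formula appears in~\cite{Horesh}.

For the other values of $q$, the results we know of are of two kinds. The first kind depends on the dimension. Kong and Valiant~\cite{KV} recover the spectrum from estimated moments, with an error controlled by the dimension and the largest singular value. Yang~\cite{Yang} proved that, for fixed relative accuracy and non-even $q$, a general linear sketch of an $n\times n$ matrix needs $n^2$ measurements up to polylogarithmic factors. His upper bound for the nuclear norm is $O(n^2(\log\log n)^2/\log n)$. Th\'epaut and Verzelen~\cite{TV} study the related model of a matrix observed in additive noise. The second kind is dimension-free but requires smoothness. Koltchinskii~\cite{Kolt} estimates $\tr f(AA^T)$ for $f\in C^{j+1}$, $j\ge2$, when the effective rank $\mathbf r=\|A\|_F^2/\sigma_1^2$ is $O(k)$ and $\sigma_1=O(1)$. His error consists of a parametric term and a remainder $\mathbf r/k+\mathbf r(\mathbf r/k)^{(j+1)/2}$. For $f(x)=x^{q/2}$ with non-even $q$, this requires $q>6$. None of these results determines, for instance, how well the nuclear norm of a matrix with algebraically decaying singular values can be estimated.

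We answer this question with Algorithm~\ref{alg}. It needs no information on the rank, the scale, or the decay of $A$. The numbers $p,\gamma,a_l$ depend only on $q$ and $k$ and are defined in Section~\ref{sec:notation}, and $\delta$ is a small absolute constant.

\begin{algorithm}[ht]
\caption{Estimator for $\|A\|_q^q$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Gaussian sketch $Y=A\Omega\in\R^{m\times k}$ and real $q>0$
\ENSURE Estimate $\est$ of $\|A\|_q^q$
\STATE Compute the eigenvalues $z_1\ge\dots\ge z_k$ of $Z=Y^TY$.
\STATE For $t>0$, let $x(t)>-z_k$ be the solution of $\sum_{j=1}^k(z_j+x)^{-1}=t$.
\STATE Set $\hat M_l(t)=k+\frac{(-t)^l}{(l-1)!}\,x^{(l-1)}(t)$ and $\hat T=\sup\{t>0:\hat M_2(t)\le2\delta k\}$.
\STATE Return $\est=\gamma\int_0^{\hat T}t^{-1-q/2}\hat M_p(t)\,dt+\hat T^{-q/2}\sum_l a_l\hat M_l(\hat T)$, omitting the sum if $\hat T=\infty$.
\end{algorithmic}
\end{algorithm}

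\paragraph{Contributions.} Our bounds involve a soft count of the singular values above the level $y$,
\begin{equation}\label{eq:D}
D_A(y)=\sum_i\min\{1,\sigma_i/y\}^4 .
\end{equation}
Let $\nu$ be the level at which this count equals $\delta k$, with $\nu=0$ if $\rank A\le\delta k$. For every $q>0$, every $A$, and large $k$, Theorem~\ref{thm:upper} shows that with probability $0.9$ the error of $\est$ is at most a $q$-dependent constant times
\begin{equation}\label{eq:intro}
\frac{\|A\|_{2q}^q}{\sqrt k}+\int_0^{\nu/\log k}D_A(y)\,y^{q-1}\,dy .
\end{equation}
Theorem~\ref{thm:first} shows that the error has a leading term whose variance is the first term of~\eqref{eq:CC}, now for every real $q>0$, and bounds the remainder. For non-even $q$, Theorem~\ref{thm:lower} shows that~\eqref{eq:intro}, including its logarithm, is the minimax error over a class of matrices dominated by $A$. This holds for every $A$, up to a constant factor in the error and another in $k$.

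Several of our tools are classical. Line~2 of Algorithm~\ref{alg} inverts the Marchenko--Pastur equation, as in the estimators of Girko~\cite{Girko}, El Karoui~\cite{ElKaroui}, and Mestre~\cite{Mestre}. Martingales built from rank-one updates are standard in random matrix theory~\cite{BS}. Polynomial approximation, and its dual, moment matching, are the usual methods for nonsmooth functionals~\cite{LNS,CaiLow,WuYang}, and they are also used in~\cite{KV,TV,Yang}. What removes the dimension and the condition number here is the order of the analysis. We insert the singular directions one at a time, from the smallest to the largest, so that each step involves a single scale. The lower bound also replaces one direction at a time.

\paragraph{Outline.} Section~\ref{sec:notation} completes the definition of $\est$. Section~\ref{sec:bounds} states and proves the bounds. Section~\ref{sec:examples} evaluates them on several spectra, and Section~\ref{sec:discussion} discusses their limits.

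\section{Notation and construction of the estimator}\label{sec:notation}

Throughout, $\alpha=q/2$, $s=\min\{q,4\}$, and $\lambda_i=\sigma_i^2$. The constants $c,C>0$ depend only on $q$ unless stated otherwise, and $\asymp$ means equality up to such constants. An unsubscripted matrix norm is the spectral norm. If $v_i$ are the right singular vectors of $A$, then $\omega_i=\Omega^Tv_i$ are i.i.d.\ $N(0,I_k)$ vectors and
\begin{equation}\label{eq:Z}
Z=Y^TY=\sum_i\lambda_i\,\omega_i\omega_i^T .
\end{equation}

Let $b(x)=x/(1+x)$, $p=\lfloor\alpha\rfloor+2$, and $\gamma^{-1}=\int_0^\infty t^{-\alpha-1}b(t)^p\,dt$. Define the \emph{regularized moments} $M_l(t)=\sum_ib(t\lambda_i)^l$. For every $T>0$, a change of variables gives
\begin{equation}\label{eq:split}
\|A\|_q^q=\gamma\int_0^Tt^{-\alpha-1}M_p(t)\,dt+T^{-\alpha}\sum_i\varphi(T\lambda_i),
\qquad \varphi(x)=\gamma\int_1^\infty t^{-\alpha-1}b(tx)^p\,dt .
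\end{equation}
All moments are determined by the first one: $M_l=\calL_lM_1$, where
\[
\calL_lg(t)=\frac{(-1)^{l-1}t^l}{(l-1)!}\,\frac{d^{l-1}}{dt^{l-1}}\frac{g(t)}t .
\]
For a symmetric $k\times k$ matrix $Z$, put $N_Z(t)=k-t\,x(t)$, with $x(t)$ as in Algorithm~\ref{alg}. Then $\hat M_l=\calL_lN_Z$. We will see that $N_Z$ is close to $M_1$ as long as $M_2(t)$ is a small fraction of $k$. The cutoff $\hat T$ detects the end of this range.

The second term of~\eqref{eq:split} lies beyond the cutoff, and we approximate it by a polynomial in $b(T\lambda_i)$. Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d=\lceil(\log k)/(8p)\rceil$. For $t>1$ set
\begin{equation}\label{eq:P}
P_t(u)=\frac{tu}{1+(t-1)u}\Bigl(1-\frac{\mathsf T_d(1-2u)}{\mathsf T_d\bigl(\frac{t+1}{t-1}\bigr)}\Bigr),
\qquad P(u)=\gamma\int_1^\infty t^{-\alpha-1}P_t(u)^p\,dt=\sum_{l=p}^{pd}a_lu^l .
\end{equation}
The pole of the first factor of $P_t$ is a zero of the second, so $P_t$ is a polynomial of degree $d$. Finally, we fix
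\begin{equation}\label{eq:constants}
\varepsilon=10^{-3},\qquad\eta=\varepsilon/50,\qquad\delta=\eta^2\varepsilon/48 .
\end{equation}

The estimator is well defined. By Lemma~\ref{lem:root} below, $N_Z$ is holomorphic near $0$ and vanishes there, so $\hat M_l(t)=O(t^l)$. Near $t=\infty$ the function $x$ is holomorphic in $1/t$, so $\hat M_l$ is bounded for $l\ge2$. With $R=(Z+x(t)I)^{-1}$ we also have
\begin{equation}\label{eq:M2}
\hat M_2(t)=k-(\tr R)^2/\tr R^2 .
\end{equation}
This is nondecreasing in $t$, because $x$ is decreasing and $(\tr R^2)^2\le\tr R\,\tr R^3$. If $Z$ is singular, then $(\tr R)^2/\tr R^2\ge x\tr R\ge k-\rank Z$, and so $\hat M_2\le\rank Z$.

\section{Error bounds for $\est$}\label{sec:bounds}

\subsection{Main results}

For real $r\ge3$, define the \emph{noise level} and the \emph{resolution}
\[
\nu_r(A)=\inf\{y>0:D_A(y)\le r\},\qquad\tau_r(A)=\nu_r(A)/\log r ,
\]
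and set
\[
B_r(A)=q\int_0^{\tau_r(A)}D_A(y)\,y^{q-1}\,dy,\qquad
\calE_r(A)=\frac{\|A\|_{2q}^q}{\sqrt r}+B_r(A).
\]
Both $B_r$ and $\calE_r$ are nonincreasing in $r$. If $\rank A\le r$, then $\nu_r=B_r=0$. Otherwise $D_A(\nu_r)=r$. Writing $\tau=\tau_r(A)$ and integrating term by term, we get
\begin{equation}\label{eq:B1}
\max\Bigl\{r\tau^q,\ \sum_i\min\{\sigma_i,\tau\}^q\Bigr\}\le B_r(A)\le\tau^q\rank A
\end{equation}
and
\begin{equation}\label{eq:B2}
B_r(A)\asymp\tau^q\sum_i\min\{1,\sigma_i/\tau\}^{s}\qquad(q\ne4).
\end{equation}

\begin{theorem}\label{thm:upper}
Let $q>0$ and $r=\delta k\ge3$. For every matrix $A$ there is an event $\calG$, of probability at least $1-C/k$, such that
\[
\E\Bigl[\bigl|\est-\|A\|_q^q\bigr|\,\one_\calG\Bigr]\le C\,\calE_r(A).
\]
\end{theorem}

The next result identifies the leading term of the error.

\begin{theorem}\label{thm:first}
In the setting of Theorem~\ref{thm:upper}, let $\Lambda=\frac q2\sum_i\sigma_i^q\bigl(\|\omega_i\|^2/k-1\bigr)$. Then $\E\Lambda=0$, $\mathrm{Var}(\Lambda)=\frac{q^2}{2k}\|A\|_{2q}^{2q}$, and
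\[
\E\Bigl[\bigl|\est-\|A\|_q^q-\Lambda\bigr|\,\one_\calG\Bigr]\le C\Bigl(\frac{\|A\|_s^q}k+B_r(A)\Bigr).
\]
\end{theorem}

A constant estimator is exact on one matrix, so a lower bound must refer to a class. Let $\calN_r(A)$ consist of the matrices $A'$, of any size, such that
\[
D_{A'}(y)\le D_A(y)\quad\text{for all }y>0,\qquad
\sigma_i(A')\le\max\{\sigma_i(A),\nu_r(A)\}\quad\text{for all }i .
\]
This class does not depend on $q$, and it contains every $A'$ with $\sigma_i(A')\le\sigma_i(A)$ for all $i$. By an \emph{estimator} we mean any measurable, possibly randomized, function of the sketch $Y$.

\begin{theorem}\label{thm:lower}
Suppose that $q>0$ is not an even integer. There is $r_0$, depending only on $q$, such that the following holds for every matrix $A$ and every $r\ge r_0$.
\begin{enumerate}
\item[(i)] If $k\ge r/\delta$, then on every $A'\in\calN_r(A)$ the error of $\est$ is at most $C\calE_r(A)$ with probability at least $0.9$.
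\item[(ii)] If $k\le r/4$, then every estimator of $\|A'\|_q^q$ has error at least $c\,\calE_r(A)$ with probability at least $1/4$ on some $A'\in\calN_r(A)$.
\end{enumerate}
\end{theorem}

We give two consequences for numerically low-rank matrices. Let $A_j$ be a best rank-$j$ approximation of $A$.

\begin{corollary}\label{cor:tail}
Let $q>0$, $q\ne4$, and $j=\lfloor\delta k/2\rfloor$. For $k$ large enough in terms of $q$, and for every $A$, with probability at least $0.9$,
\[
\bigl|\est-\|A\|_q^q\bigr|\le C\Bigl(\frac{\|A\|_{2q}^q}{\sqrt k}+k^{1-q/s}\|A-A_j\|_s^q\Bigr).
\]
\end{corollary}

For the nuclear norm, this reads $C(\|A\|_F/\sqrt k+\|A-A_j\|_1)$.

\begin{corollary}\label{cor:alg}
Suppose that $q>0$ is not an even integer and $\beta>\max\{1/4,1/q\}$. For large $k$, the minimax error over all matrices, of any size, with $\sigma_i\le i^{-\beta}$ has order
\[
k^{-1/2}+k^{1-\beta q}(\log k)^{1/\beta-q},
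\]
and $\est$ attains it. The bounds hold with the probabilities of Theorem~\ref{thm:lower}, and the constants depend on $q$ and $\beta$.
\end{corollary}

\begin{remark}[A comparison with~\eqref{eq:CC}]
The variable $\Lambda$ is the first-order error of an oracle that knows the left singular vectors and estimates each $\lambda_i$ by $\lambda_i\|\omega_i\|^2/k$. Its variance is the Cram\'er--Rao bound of that easier problem. Hence $\est$ matches the oracle whenever the remainder in Theorem~\ref{thm:first} is $o(\|A\|_{2q}^q/\sqrt k)$. For even $q$, Theorems~\ref{thm:upper} and~\ref{thm:first} remain valid, but we make no optimality claim.
\end{remark}

\begin{remark}[The size of the class]\label{rem:class}
Every $A'\in\calN_r(A)$ has $\rank A'\le\rank A$. For $q<4$ it also has $\|A'\|_q\le\|A\|_q$, because $\int_0^\infty D_A(y)y^{q-1}dy=\bigl(\frac1q+\frac1{4-q}\bigr)\|A\|_q^q$. For $q>4$ and a long flat tail, the class can contain matrices whose norm is much larger than that of $A$.
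\end{remark}

\subsection{Proofs of the main results}

Sections~\ref{sec:onestep} and~\ref{sec:martingale} expand $N_Z-M_1$ as a martingale plus a small remainder. Section~\ref{sec:upper} proves Theorems~\ref{thm:upper} and~\ref{thm:first}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower} and the corollaries.

\subsubsection{Adding one singular direction}\label{sec:onestep}

Let $Z$ be a real symmetric $k\times k$ matrix with eigenvalues $z_j$, and let $\zeta\in\R$ and $t\in\mathbb C$. We call $(Z,\zeta,t)$ \emph{admissible} if the numbers $\mu_j=t(z_j-\zeta)/k$ satisfy
\[
\re\mu_j\ge-\varepsilon\ \text{ for all }j,\qquad|\mu_j|\le\varepsilon\ \text{ for all but at most }\varepsilon k\text{ indices }j .
\]
In that case, for $|u-1|\le1/4$, we put
\[
S(u)=\bigl(uI+t(Z-\zeta I)/k\bigr)^{-1},\qquad F(u)=\tr S(u)/k .
\]
The matrix $S(u)$ is normal and $|u+\mu_j|\ge2/3$, so $\|S(u)\|\le3/2$.

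\begin{lemma}\label{lem:root}
If $(Z,\zeta,t)$ is admissible, then $F(u)=1$ has exactly one solution $u_*$ in $|u-1|\le1/4$. It lies in the disc $|u-1|\le1/100$, on which $|F'+1|\le1/10$ and $|F''|\le7$. The solution is holomorphic in $t$ on every open set of admissible $t$, and for real $t>0$,
\[
N_Z(t)=t\zeta+k(1-u_*).
\]
\end{lemma}

\begin{proof}
For $|u-1|\le1/4$, the difference $|(u+\mu_j)^{-1}-u^{-1}|$ is at most $2\varepsilon$ if $|\mu_j|\le\varepsilon$, and at most $3$ in any case. Hence $|F(u)-1/u|\le5\varepsilon$. On the boundary circle $|1/u-1|\ge1/5$, so Rouch\'e's theorem gives a unique, simple solution. It satisfies $|1/u_*-1|\le5\varepsilon$, and therefore $|u_*-1|\le1/100$. On this smaller disc, Cauchy's estimate gives $|F'(u)+u^{-2}|\le25\varepsilon$, while $|F''|\le2(3/2)^3$. Holomorphy follows from the implicit function theorem. For real $t>0$, uniqueness shows that $u_*$ is real. Then $x=-\zeta+ku_*/t$ exceeds $-z_k$ and solves $\sum_j(z_j+x)^{-1}=t$.
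\end{proof}

We use the last formula to define $N_Z(t)$ for complex admissible $t$.

\begin{lemma}\label{lem:step}
Let $Z'=Z+\lambda\omega\omega^T$, and suppose that $(Z,\zeta,t)$ and $(Z',\zeta,t)$ are admissible. Suppose that $a=t\lambda$ satisfies $\re a\ge0$ or $|a|\le1/2$. With $S=S(u_*)$ formed from $Z$, put
\[
b=b(a),\qquad Q_1=\frac{\omega^TS\omega}{\tr S},\qquad Q_2=\frac{\omega^TS^2\omega}{\tr S^2},\qquad
\ell=b(Q_2-1)-b^2(Q_1-1).
\]
Then $N_{Z'}(t)-N_Z(t)=b+\ell+e$, where
\[
|e|\le C\min\{1,|a|\}^2\Bigl(|Q_1-1|^2+|Q_2-1|^2+\frac{(1+\|\omega\|^2/k)^2}k\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\tilde S(u)$ and $\tilde u$ be the resolvent and the solution that belong to $Z'$. Put $g(u)=\tr(S(u)-\tilde S(u))$ and $\chi=\min\{1,|a|\|\omega\|^2/k\}$. The matrix $S-\tilde S=\frac akS\omega\omega^T\tilde S$ has rank at most one and norm at most $3\chi$. Hence $|g|\le3\chi$ for $|u-1|\le1/4$, and $|g'|\le C\chi$ for $|u-1|\le1/100$.

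The two solutions satisfy $F(\tilde u)-F(u_*)=g(\tilde u)/k$. By Lemma~\ref{lem:root}, $|\tilde u-u_*|\le4\chi/k$. Expanding both sides at $u_*$ gives
\[
N_{Z'}-N_Z=k(u_*-\tilde u)=H+O(\chi^2/k),\qquad H=-\frac{g(u_*)}{F'(u_*)},\qquad|H|\le4 .
\]
At $u_*$ we have $\tr S=k$ and $F'=-\tr S^2/k$. The Sherman--Morrison formula therefore gives
\[
H=\frac{aQ_2}{1+aQ_1}=\frac{bQ_2}{1+w},\qquad w=b(Q_1-1).
\]
It follows that
\[
H=bQ_2(1-w)+Hw^2=b+\ell-b^2(Q_1-1)(Q_2-1)+Hw^2 .
\]
To finish, use $|b|\le2\min\{1,|a|\}$ and $\chi\le\min\{1,|a|\}(1+\|\omega\|^2/k)$.
\end{proof}

If $\omega\sim N(0,I_k)$ and $X$ is complex symmetric, then $\E|\omega^TX\omega-\tr X|^2=2\|X\|_F^2$. Since $\|S\|\le3/2$ and $|\tr S^2|\ge0.9k$, we obtain
\begin{equation}\label{eq:Q}
\E Q_1=\E Q_2=1,\qquad\E|Q_1-1|^2+\E|Q_2-1|^2\le C/k .
\end{equation}

\subsubsection{A martingale expansion}\label{sec:martingale}

In this subsection and the next, we drop the zero singular values, so that $\lambda_1\ge\dots\ge\lambda_n>0$. Put
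\[
\kappa=\nu_{\varepsilon k}(A)^2,\qquad\bar\lambda_i=\max\{\lambda_i,\kappa\},\qquad w_i=\lambda_i/\bar\lambda_i,\qquad T_+=\frac\eta{2\kappa},
\]
with the convention $1/0=\infty$. By the definition of $\kappa$,
\begin{equation}\label{eq:w}
\sum_iw_i^2\le\varepsilon k .
\end{equation}
In particular, the number $h$ of indices with $\lambda_i>\kappa$ is at most $\varepsilon k$. Define the half-disc $\calD$ and its enlargements $\calD_i$ by
\[
\calD=\{\re t>0,\ |t|<\eta/\kappa\},\qquad\calD_i=\calD\cup\{|t|<\eta/\bar\lambda_i\}.
\]
For a random variable, $\|\cdot\|_{L^1}$ and $\|\cdot\|_{L^2}$ denote the usual moment norms.

\begin{lemma}\label{lem:mart}
There are an event $\calG_1$ of probability at least $1-3e^{-k}$ and random holomorphic functions $\ell_i,e_i$ on $\calD_i$, vanishing at $0$, with the following properties.
\begin{enumerate}
\item[(a)] On $\calG_1$, we have $N_Z(t)-M_1(t)=\sum_i(\ell_i(t)+e_i(t))$ for real $t\in\calD$.
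\item[(b)] The function $\ell_i$ depends only on $\omega_i,\dots,\omega_n$ and has mean zero given $\omega_{i+1},\dots,\omega_n$.
\item[(c)] On $\calD_i$, we have $\|\ell_i(t)\|_{L^2}\le Cw_i/\sqrt k$ and $\|e_i(t)\|_{L^1}\le Cw_i^2/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_i=\sum_{j\ge i}\lambda_j\omega_j\omega_j^T$ and $\zeta_i=\sum_{j\ge\max\{i,h+1\}}\lambda_j$. Let $\calG_i$ be the event that
\[
\|Z_j-\zeta_jI\|\le32k\kappa\ \text{ for all }j\ge\max\{i,h+1\},\qquad
\Bigl\|\sum_{i\le j\le h}\omega_j\omega_j^T\Bigr\|\le16k .
\]
It depends only on $\omega_i,\dots,\omega_n$, and $\calG_i\subseteq\calG_{i+1}$.

We first bound the probability of $\calG_1$. The first condition is trivial if $\kappa=0$. Otherwise, fix a unit vector $v$. As $j$ decreases to $h+1$, the quantity $v^T(Z_j-\zeta_jI)v$ is a martingale with increments $\lambda_j(g_j^2-1)$, where $g_j\sim N(0,1)$. We have $\E e^{y(g_j^2-1)}\le e^{2y^2}$ for $|y|\le1/4$. Take $y=\pm\lambda_j/(4\kappa)$. By Doob's inequality and~\eqref{eq:w}, the martingale exceeds $16k\kappa$ in modulus with probability at most $2e^{-4k+\varepsilon k/8}$. A union bound over a $1/4$-net of the sphere, of size $9^k$, shows that the first condition fails with probability at most $2e^{-k}$. The second condition fails with probability at most $e^{-k}$, by the standard bound on the norm of a Gaussian matrix. See~\cite{Vershynin} for both facts.

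On $\calG_{i+1}$ the matrix $Z_{i+1}-\zeta_{i+1}I$, and on $\calG_i$ also $Z_i-\zeta_{i+1}I$, is a sum of two matrices. One has norm at most $33k\kappa$. The other is positive semidefinite, with rank at most $h$ and norm at most $16k\lambda_i$. So all eigenvalues lie in $[-33k\kappa,49k\bar\lambda_i]$, and at most $h$ of them exceed $33k\kappa$. Since $\eta=\varepsilon/50$, both triples, with the shift $\zeta_{i+1}$, are admissible for every $t\in\calD_i$.

Now apply Lemma~\ref{lem:step} to $Z_i=Z_{i+1}+\lambda_i\omega_i\omega_i^T$. Let $\ell_i$ be the function $\ell$ on $\calG_{i+1}$, and zero elsewhere. Let $e_i$ be the function $e$ on $\calG_i$, and zero elsewhere. Property (a) follows by telescoping, because $N_0=0$. Properties (b) and (c) follow from~\eqref{eq:Q} and from $\min\{1,|t|\lambda_i\}\le w_i$ on $\calD_i$.
\end{proof}

Write $\Delta=\sum_i(\ell_i+e_i)$, which is holomorphic on $\calD$. By (b), the $\ell_i$ are orthogonal. Thus (c) and~\eqref{eq:w} give
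\begin{equation}\label{eq:Delta}
\E|\Delta(t)|\le C\qquad(t\in\calD).
\end{equation}
On $\calG_1$ we have $\hat M_l-M_l=\calL_l\Delta$ for real $t\in\calD$. We control $\calL_l$ through Cauchy's formula,
\[
\calL_lg(t)=\frac{(-1)^{l-1}t^l}{2\pi\mathrm i}\oint\frac{g(z)}{z(z-t)^l}\,dz .
\]
If $g$ is holomorphic on $\calD$ and $0<T\le T_+$ is finite, integrating over the circle $|z-T|=T/2$ gives
\begin{equation}\label{eq:cauchy}
\sup_{T\le t\le1.2T}|\calL_lg(t)|\le4^l\cdot\bigl(\text{mean of }|g|\text{ on that circle}\bigr).
\end{equation}
Near $t=0$ a larger circle is available, and this makes the integral in Algorithm~\ref{alg} converge.

\begin{lemma}\label{lem:integral}
Let $\|\cdot\|$ be the $L^1$ or $L^2$ norm, and let $0\le\xi\le\alpha/2$. If a random holomorphic function $g$ on $\calD_i$ satisfies $g(0)=0$ and $\|g(z)\|\le G|z|^\xi$, then
\[
\int_0^{T_+}t^{-\alpha-1}\|\calL_pg(t)\|\,dt\le CG\,\bar\lambda_i^{\,\alpha-\xi}.
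\]
\end{lemma}

\begin{proof}
Let $\rho=\eta/(2\bar\lambda_i)$. For $t\le\rho/2$, Cauchy's formula on $|z|=\rho$ gives $\|\calL_pg(t)\|\le(2t/\rho)^pG\rho^\xi$. For $\rho/2<t\le T_+$, \eqref{eq:cauchy} gives $\|\calL_pg(t)\|\le4^pG(2t)^\xi$. Integrate, using $\xi<\alpha<p$.
\end{proof}

\subsubsection{The upper bounds}\label{sec:upper}

\begin{lemma}\label{lem:poly}
The polynomial in~\eqref{eq:P} satisfies $\sum_l4^l|a_l|\le C\sqrt k$, and
\[
|P(b(x))-\varphi(x)|\le C\min\{x,d^{-2}\}^\alpha\qquad(x\ge0).
\]
\end{lemma}

\begin{proof}
At $u=b(x)$, the first factor of $P_t$ equals $b(tx)$ and $|\mathsf T_d(1-2u)|\le1$. Also,
\[
\mathsf T_d\Bigl(\frac{t+1}{t-1}\Bigr)=\cosh\Bigl(d\log\frac{\sqrt t+1}{\sqrt t-1}\Bigr)\ge\max\Bigl\{1,\tfrac12e^{2d/\sqrt t}\Bigr\}.
\]
Hence
\[
|P(b(x))-\varphi(x)|\le C\int_0^\infty t^{-\alpha-1}b(tx)^pe^{-2d/\sqrt t}\,dt .
\]
Dropping the exponential gives $Cx^\alpha$, and dropping $b(tx)^p$ gives $Cd^{-2\alpha}$.

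Next, $|P_t|\le2$ on $[0,1]$, so $|P|\le C$ there. By Bernstein's inequality for the growth of a polynomial off an interval, $|P(u)|\le C(2|2u-1|+1)^{pd}$ for complex $u$. On $|u|=8$ this is at most $C35^{pd}\le C\sqrt k$. Therefore $|a_l|\le C\sqrt k\,8^{-l}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\nu=\nu_r(A)$ and $T_-=\nu^{-2}$. Since $\delta\le\varepsilon$, we have $\kappa\le\nu^2$.

\emph{The cutoff.} If $T_-<\infty$, then $M_2(T_-)\le D_A(\nu)=\delta k$. If $T_+<\infty$, then equality holds in~\eqref{eq:w}, and
\[
M_2(T_+)\ge\frac14\Bigl(\frac\eta2\Bigr)^2\sum_iw_i^2=3\delta k .
\]
So $T_-\le T_+$ in all cases. Define
\[
\calG=\calG_1\cap\{T_-\le\hat T\le T_+\}.
\]
Recall that $\hat M_2$ is nondecreasing. If $T_-<\infty$, the event $\hat T<T_-$ forces $|\hat M_2-M_2|\ge\delta k$ at $T_-$. If $T_+<\infty$, the event $\hat T>T_+$ forces the same at $T_+$. By~\eqref{eq:Delta}, \eqref{eq:cauchy}, and Markov's inequality, each of these occurs together with $\calG_1$ with probability at most $C/k$. If $T_-=\infty$, then $\rank Z\le\delta k$, and $\hat T=\infty$ by the observation after~\eqref{eq:M2}. Thus $\Prob(\calG)\ge1-C/k$.

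\emph{The error.} On $\calG$, \eqref{eq:split} gives $\est-\|A\|_q^q=I_1+I_2+I_3+I_4$, where
\begin{align*}
I_1&=\gamma\int_0^{T_-}t^{-\alpha-1}\calL_p\Delta(t)\,dt, &
I_2&=\gamma\int_{T_-}^{\hat T}t^{-\alpha-1}\calL_p\Delta(t)\,dt,\\
I_3&=\hat T^{-\alpha}\sum_la_l\,\calL_l\Delta(\hat T), &
I_4&=\hat T^{-\alpha}\sum_i\bigl(P(b(\hat T\lambda_i))-\varphi(\hat T\lambda_i)\bigr),
\end{align*}
and $I_3=I_4=0$ if $\hat T=\infty$.

The limit $T_-$ is deterministic, so the contributions of the $\ell_i$ to $I_1$ are orthogonal. Lemmas~\ref{lem:mart} and~\ref{lem:integral}, with $\xi=0$, give
\begin{equation}\label{eq:I1}
\E|I_1|\le C\Bigl(\frac1k\sum_iw_i^2\bar\lambda_i^{2\alpha}\Bigr)^{1/2}+\frac Ck\sum_iw_i^2\bar\lambda_i^\alpha
\le C\Bigl(\frac{\|A\|_{2q}^q}{\sqrt k}+\nu^q\Bigr).
\end{equation}
The last step uses the Cauchy--Schwarz inequality and~\eqref{eq:w}.

Extending the integral $I_2$ to $T_+$ and using~\eqref{e:dummy}, we get $\E|I_2|\one_\calG\le CT_-^{-\alpha}=C\nu^q$; here
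\begin{equation}\label{e:dummy}
\E\sup_{T\le t\le1.2T}|\calL_l\Delta(t)|\le C4^l\qquad(0<T\le T_+,\ T<\infty)
\end{equation}
is the combination of~\eqref{eq:Delta} and~\eqref{eq:cauchy}. For $I_3$, cover $[T_-,T_+]$ by the intervals $[T_j,1.2T_j]$ with $T_j=1.2^jT_-$. Then~\eqref{e:dummy} and Lemma~\ref{lem:poly} give
\[
\E|I_3|\one_\calG\le C\sum_{j\ge0}T_j^{-\alpha}\sum_l4^l|a_l|\le C\sqrt k\,\nu^q .
\]
Finally, $\hat T\ge T_-$ on $\calG$, so Lemma~\ref{lem:poly} gives $|I_4|\le C\sum_i\min\{\sigma_i,\nu/d\}^q$.

We have $d\ge c\log r$ and $\sqrt k\,\nu^q\le Cr\tau_r^q$. By~\eqref{eq:B1}, therefore,
\begin{equation}\label{eq:rest}
\nu^q+\E\bigl[(|I_2|+|I_3|+|I_4|)\one_\calG\bigr]\le CB_r(A).
\end{equation}
Together with~\eqref{eq:I1}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
The moments of $\Lambda$ follow from $\mathrm{Var}(\|\omega_i\|^2/k)=2/k$. By~\eqref{eq:rest}, it suffices to compare $I_1$ with $\Lambda$. As in~\eqref{eq:I1}, the $e_i$ contribute at most $C(\|A\|_q^q/k+\nu^q)$, and $\|A\|_q\le\|A\|_s$.

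With $b=b(t\lambda_i)$, define $\ell_i^0(t)=(b-b^2)(\|\omega_i\|^2/k-1)$. Since $b-b^2=\lambda_i\,\partial b/\partial\lambda_i$, we have
\[
\calL_p(b-b^2)=pb^p(1-b),\qquad\gamma\int_0^\infty t^{-\alpha-1}pb^p(1-b)\,dt=\alpha\lambda_i^\alpha .
\]
So $\Lambda=\gamma\int_0^\infty t^{-\alpha-1}\sum_i\calL_p\ell_i^0\,dt$. By~\eqref{eq:B1}, the part of this integral over $t>T_-$ has $L^2$ norm at most
\[
\frac C{\sqrt k}\sum_i\min\{\sigma_i,\nu\}^q\le\frac{C(\log r)^q}{\sqrt k}B_r(A)\le CB_r(A).
\]
It remains to bound the contributions of the martingale differences $g_i=\ell_i-\ell_i^0\one_{\calG_{i+1}}$ over $t<T_-$. For $i>h$ we use $\|g_i\|_{L^2}\le Cw_i/\sqrt k$. These indices contribute $C\kappa^\alpha\le C\nu^q$ in total, as in~\eqref{eq:I1}.

Let $i\le h$ and $t\in\calD_i$, and let $S$ be the resolvent of $Z_{i+1}$ from Lemma~\ref{lem:step}. Both $S/\tr S-I/k$ and $S^2/\tr S^2-I/k$ have Frobenius norm at most $3\|S-I\|_F/k$. Hence
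\[
\E|g_i(t)|^2\le Ck^{-2}\,\E\bigl[\|S-I\|_F^2\,\one_{\calG_{i+1}}\bigr].
\]
Let $z_j$ be the eigenvalues of $Z_{i+1}$ and $S_j$ those of $S$. The $S_j$ have mean one, and $|S_j-S_l|\le C\min\{1,|t||z_j-z_l|/k\}$. So, for every real $\zeta$,
\[
\|S-I\|_F^2=\frac1{2k}\sum_{j,l}|S_j-S_l|^2\le C\sum_j\min\{1,|t||z_j-\zeta|/k\}^2 .
\]
Let $\mathcal J=\{j>i:|t|\lambda_j\le1\}$ and $\zeta=\sum_{j\in\mathcal J}\lambda_j$. Then $Z_{i+1}-\zeta I$ differs from $X=\sum_{j\in\mathcal J}\lambda_j(\omega_j\omega_j^T-I)$ by a matrix of rank at most $\#\{j:|t|\lambda_j>1\}$. By Weyl's inequality, the last sum is at most this rank plus $|t|^2\|X\|_F^2/k^2$. Since $\E\|X\|_F^2=k(k+1)\sum_{j\in\mathcal J}\lambda_j^2$, we conclude that
\[
\E|g_i(t)|^2\le Ck^{-2}\sum_j\min\{1,|t|\lambda_j\}^2\le Ck^{-2}|t|^{s/2}\|A\|_s^s .
\]
Apply Lemma~\ref{lem:integral} with $\xi=s/4$. By orthogonality, the indices $i\le h$ contribute at most
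\[
\frac Ck\Bigl(\|A\|_s^s\sum_i\sigma_i^{2q-s}\Bigr)^{1/2}\le\frac Ck\|A\|_s^q,
\]
because $2q-s\ge s$.
\end{proof}

\subsubsection{The lower bound}\label{sec:lower}

We need two distributions that share many integer moments, differ in the moment of order $\alpha$, and have light tails.

\begin{lemma}\label{lem:prior}
Suppose that $\alpha$ is not an integer. For every integer $J\ge1$ there are finitely supported random variables $x_+,x_-\in(0,J^2]$ such that
\[
\E x_+^j=\E x_-^j\quad(1\le j\le J),\qquad|\E x_+^\alpha-\E x_-^\alpha|\ge c,\qquad\E\max\{1,x_\pm\}^{q+2}\le C .
\]
\end{lemma}

\begin{proof}
Let $K=\lceil q\rceil+4$ and $\mathcal X=\{l/(4K):1\le l\le K\}\cup\{j^2:1\le j\le J\}$. For $x\in\mathcal X$, put
\[
\pi_x=\prod_{x'\in\mathcal X}x'\Big/\prod_{x'\ne x}(x-x'),\qquad\text{so that}\qquad
|\pi_x|=x\Big/\prod_{x'\ne x}|1-x/x'| .
\]
The functional $f\mapsto\sum_x\pi_xf(x)$ is a multiple of the divided difference on $\mathcal X$. It therefore annihilates polynomials of degree at most $J$.

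For $x=j^2$, the other squares contribute $(J-j)!\,(J+j)!/(2J!^2)\ge1/2$ to the last product, and each of the $K$ small nodes contributes at least $j^2$. Hence $|\pi_{j^2}|\le2j^{2-2K}$. For a small node $x$, the squares contribute at least $\prod_{j\ge1}(1-1/(4j^2))>1/2$, so $|\pi_x|\le C$. The smallest node has $|\pi_x|\ge1/(4K)$. Consequently
\[
c\le\sum_x|\pi_x|\le\sum_x|\pi_x|\max\{1,x\}^{q+2}\le C .
\]
For $-1<a<0$ we have $x^a=-\frac{\sin\pi a}\pi\int_0^\infty\frac{t^a}{x+t}\,dt$. Take divided differences and continue analytically to $a=\alpha<|\mathcal X|-1$. This gives
\[
\Bigl|\sum_x\pi_xx^\alpha\Bigr|=\frac{|\sin\pi\alpha|}\pi\int_0^\infty\frac{t^\alpha\,dt}{\prod_x(1+t/x)}\ge c,
\]
because $\sum_x1/x\le C$. The positive and negative parts of $(\pi_x)$ have equal mass, and we normalize them to obtain the laws of $x_+$ and $x_-$.
\end{proof}

The next lemma says that $2k$ unit singular values hide almost everything about a smaller one except its low moments. The second-moment calculation is the usual one for spiked covariance models; compare~\cite{OMH}.

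\begin{lemma}\label{lem:hide}
Let $k\ge40$, $1\le J\le k$, and $\xi_0\le1$. Let $\xi_+,\xi_-\in(0,\xi_0]$ be finitely supported random variables with equal moments up to order $J$. Let $W=\sum_{i=1}^{2k}\omega_i\omega_i^T$, where $\omega,\omega_1,\dots,\omega_{2k}$ are i.i.d.\ $N(0,I_k)$ and independent of $\xi_\pm$. Then the laws of $W+\xi_+\omega\omega^T$ and $W+\xi_-\omega\omega^T$ are within $C\xi_0^2(3/4)^{J/4}$ in total variation.
\end{lemma}

\begin{proof}
Let $v$ be uniform on the unit sphere of $\R^{2k+1}$. The matrix $W+\xi\omega\omega^T$ has the law of the Gram matrix of $k$ samples from $N(0,I-(1-\xi)vv^T)$. Let $f_\xi$ be the density of these samples, averaged over $v$, relative to the standard Gaussian measure. With an independent copy $v'$ of $v$, a Gaussian integral gives
\[
\E[f_\xi f_{\xi'}]=\E\bigl(1-(1-\xi)(1-\xi')\langle v,v'\rangle^2\bigr)^{-k/2}=\sum_{j\ge0}c_j(1-\xi)^j(1-\xi')^j .
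\]
In terms of rising factorials,
\[
c_j=\frac{(k/2)_j(1/2)_j}{j!\,(k+1/2)_j}\le\frac{(k/2)_j}{(k)_j}=\E V^j,\qquad V\sim\mathrm{Beta}(k/2,k/2).
\]
Hence the squared $L^2$ distance between the two mixture densities is $\sum_jc_j\epsilon_j^2$, where $\epsilon_j=\E(1-\xi_+)^j-\E(1-\xi_-)^j$.

We have $\epsilon_j=0$ for $j\le J$. We also have $|\epsilon_j|\le j^2\xi_0^2$, because $0\le(1-\xi)^j-1+j\xi\le j^2\xi^2$ and the means agree. Finally,
\[
\sum_{j>J}j^4\,\E V^j\le C\,\E\bigl[V^{J/2}(1-V)^{-5}\bigr]\le C\bigl(\E V^J\;\E(1-V)^{-10}\bigr)^{1/2}\le C(3/4)^{J/2}.
\]
Here $\E V^J\le(3/4)^J$ since $J\le k$, and $\E(1-V)^{-10}\le C$ since $k\ge40$. Total variation is bounded by the $L^2$ distance, and it does not increase on passing to Gram matrices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\nu=\nu_r(A)$.

\emph{Part (i).} Let $A'\in\calN_r(A)$. Then $\nu_r(A')\le\nu$ and $B_r(A')\le B_r(A)$. Separating the singular values above and below $\nu$, we get
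\[
\|A'\|_{2q}^q\le\|A\|_{2q}^q+\sum_i\min\{\sigma_i(A'),\nu\}^q\le\|A\|_{2q}^q+(\log r)^qB_r(A).
\]
So $\calE_{\delta k}(A')\le\calE_r(A')\le C\calE_r(A)$. Theorem~\ref{thm:upper} and Markov's inequality prove (i).

For (ii) we may take $A\ne0$ and $k=\lfloor r/4\rfloor$, since an estimator can ignore columns. It suffices to treat the two terms of $\calE_r(A)$ separately.

\emph{The first term.} Keep the singular vectors of $A$ and replace $\lambda_i$ by $\lambda_i(1-\epsilon_i)$, where $\epsilon_i=\sigma_i^q/(4\sqrt k\,\|A\|_{2q}^q)$. The new matrix lies in $\calN_r(A)$. The Kullback--Leibler divergence between the two sketches is at most $\frac k2\sum_i\epsilon_i^2=1/32$, so their total variation distance is at most $1/8$. The values of $\|\cdot\|_q^q$ differ by at least $\min\{\alpha,1\}\|A\|_{2q}^q/(4\sqrt k)$. Le Cam's two-point argument gives the claim for this term.

\emph{The second term: the construction.} We may assume $\nu>0$. The function $D_A(y)$ is nonincreasing and $y^4D_A(y)$ is nondecreasing, so
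\begin{equation}\label{eq:Dlower}
D_A(y)\ge D_A(y_0)\min\{1,y_0/y\}^4\qquad(y,y_0>0).
\end{equation}
Let $J=\lceil28\log r\rceil$ and $\tau=\nu/J$. Then $r\le D_A(\tau)\le J^4r$. Define a finite nonincreasing sequence $(u_i)$ as follows. If $q<4$, let $u_i=\min\{\sigma_i,\tau\}$ for the nonzero $\sigma_i$. If $q>4$, let $(u_i)$ consist of $\lfloor D_A(\tau)\rfloor$ copies of $\tau$. Extend the notation~\eqref{eq:D} to sequences. In both cases, \eqref{eq:B2} and~\eqref{eq:Dlower} give
\[
u_i\le\tau,\qquad D_u\le D_A,\qquad\sum_iu_i^q\ge\max\{cB_r(A),\ r\tau^q/2\}.
\]
Let $L$ be an integer that will be chosen in terms of $q$, and thin the sequence by setting $y_i=u_{Li}$. Then $D_y\le D_A/L$. For $r\ge4L$, the sum $\Gamma=\sum_iy_i^q$ satisfies
\[
\Gamma\ge\frac1L\Bigl(\sum_iu_i^q-L\tau^q\Bigr)\ge\frac1{2L}\sum_iu_i^q .
\]
Let $x_i$ be i.i.d.\ copies of $x_\pm$ from Lemma~\ref{lem:prior}. Define $A_\pm=U\Sigma_\pm$, where $U$ is an independent Haar orthogonal matrix. The diagonal matrix $\Sigma_\pm$ has $2k$ entries equal to $\nu$, followed by the entries $y_i\sqrt{x_i}$.

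\emph{Membership in the class.} All singular values of $A_\pm$ are at most $\nu$. By~\eqref{eq:Dlower} and $2k\le r/2$, the first $2k$ entries contribute at most $D_A/2$ to $D_{A_\pm}$. Averages of i.i.d.\ variables form a backward martingale. So, by Doob's inequality and Lemma~\ref{lem:prior}, we can choose $L$ such that
\[
\max_j\frac1j\sum_{i\le j}\max\{1,x_i\}^2\le\frac L2
\]
with probability at least $0.95$. On this event, summation by parts shows that the remaining entries contribute at most
\[
\sum_i\max\{1,x_i\}^2\min\{1,y_i/z\}^4\le\frac L2D_y(z)\le\frac12D_A(z)
\]
at every level $z>0$. Hence $A_\pm\in\calN_r(A)$ with probability at least $0.95$.

\emph{Separation.} The means of $\|A_+\|_q^q$ and $\|A_-\|_q^q$ differ by at least $c_1\Gamma$, where $c_1$ is the constant in Lemma~\ref{lem:prior}. Each variance is at most $C\sum_iy_i^{2q}\le C\tau^q\Gamma\le C\Gamma^2/r$. For large $r$, each variable is therefore within $c_1\Gamma/4$ of its mean with probability at least $0.95$.

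\emph{Indistinguishability.} Because $U$ is Haar distributed, the conditional law of $Y$ given $Z$ is the same under both priors. It suffices to compare the two laws of
\[
Z/\nu^2=W+\sum_i(y_i/\nu)^2x_i\,\omega_i'\omega_i'^T,
\]
where $W$ is as in Lemma~\ref{lem:hide} and the $\omega_i'$ are further independent Gaussian vectors. Switch the $x_i$ from one law to the other, one index at a time. Adding independent summands does not increase total variation, so Lemma~\ref{lem:hide} applies to each switch with $\xi_0=(y_i/\tau)^2$. The total distance is at most
\[
C(3/4)^{J/4}\sum_i(y_i/\tau)^4\le Cr^{-2}D_A(\tau)\le CJ^4/r\le0.1
\]
for large $r$.

Suppose that an estimator had error below $c_1\Gamma/4$ with probability above $3/4$ on all of $\calN_r(A)$. Choosing the nearer of the two means would identify the prior with error probability at most $0.35$ in each case. But the two error probabilities of any test sum to at least $0.9$, a contradiction. Since $\Gamma\ge cB_r(A)$, the proof is complete.
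\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
Let $r=\delta k$ and $\nu=\nu_r(A)$. From $D_A(y)\le j+\|A-A_j\|_s^s/y^s$ we get $\nu^s\le2\|A-A_j\|_s^s/r$. The right side of~\eqref{eq:B2} is nondecreasing in $\tau$. Hence
\[
B_r(A)\le C\bigl(j\nu^q+\nu^{q-s}\|A-A_j\|_s^s\bigr)\le Ck^{1-q/s}\|A-A_j\|_s^q .
\]
Now apply Theorem~\ref{thm:upper} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
In this proof the constants also depend on $\beta$. If $\sigma_i\le i^{-\beta}$, then $D_A(y)\le Cy^{-1/\beta}$, because $\beta>1/4$. Since $\beta q>1$, it follows that $\|A\|_{2q}\le C$, $\nu_r\le Cr^{-\beta}$, and $B_r\le C(r^\beta\log r)^{1/\beta-q}$. Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, take $r=4k$ and $A=\mathrm{diag}(i^{-\beta})_{i\le n}$ with $n$ sufficiently large. Then $\nu_r\asymp r^{-\beta}$, and~\eqref{eq:B1} gives $B_r\ge c\tau_r^{q-1/\beta}$. Every $A'\in\calN_r(A)$ satisfies $i\le D_{A'}(\sigma_i(A'))\le C\sigma_i(A')^{-1/\beta}$ whenever $\sigma_i(A')>0$. Thus a fixed multiple of $\calN_r(A)$ is contained in the class, and Theorem~\ref{thm:lower}(ii) applies.
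\end{proof}

\section{Examples}\label{sec:examples}

The examples below are evaluations of the bounds, not numerical experiments. All statements hold in probability, as in Theorem~\ref{thm:lower}, and for large $k$.

\begin{example}[Decaying singular values]
For $\sigma_i=0.8^i$, the term $B_{\delta k}(A)$ is exponentially small in $k$. Theorem~\ref{thm:first} gives $\est-\|A\|_q^q=\Lambda+O(1/k)$ for every $q>0$, uniformly in the size of $A$. For $\sigma_i=i^{-\beta}$ with $\beta>1/4$ and $\beta q\ge3/2$, the remainder is $o(k^{-1/2})$. For non-even $q$, Corollary~\ref{cor:alg} shows that the rate $k^{-1/2}$ is unattainable over the class $\sigma_i\le i^{-\beta}$ when $\beta>1/4$ and $1<\beta q<3/2$. For the nuclear norm, the transition thus occurs at $\sigma_i=i^{-3/2}$.
\end{example}

\begin{example}[The identity]
For $A=I_n$ and $r<n$, we have $\nu_r=(n/r)^{1/4}$. By~\eqref{eq:B1}, the relative error is at most $C\bigl(k^{-1/2}+(n/(k\log^4k))^{q/4}\bigr)$. For every $q>0$, it is small once $k$ is a large multiple of $n/\log^4n$.
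\end{example}

\begin{example}[The worst case of rank $n$]
We always have $\nu_r^s\le\|A\|_s^s/r$. If $\rank A\le n$, then~\eqref{eq:B1} and H\"older's inequality bound the relative error by
\[
C\Bigl(k^{-1/2}+\Bigl(\frac n{k\log^sk}\Bigr)^{q/s}\Bigr).
\]
So $O(n/\log^sn)$ columns suffice for any fixed relative accuracy. For the nuclear norm of an $n\times n$ matrix, this is a linear sketch with $O(n^2/\log n)$ measurements, which removes the factor $(\log\log n)^2$ from the upper bound of~\cite{Yang}.

For non-even $q<4$ and sufficiently small fixed relative error, this number of columns is also necessary. Let $r=4k<n$, and let $A$ have $r+1$ singular values equal to $1$ and $n-r-1$ equal to $1/\log r$. Then $\nu_r\ge1$, $B_r\ge n/\log^qr$, and $\|A\|_q^q\le r+1+n/\log^qr$. By Theorem~\ref{thm:lower} and Remark~\ref{rem:class}, every estimator has relative error at least $c\min\{1,n/(k\log^qk)\}$ on some matrix of rank at most $n$.
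\end{example}

\section{Discussion}\label{sec:discussion}

For non-even $q$, the accuracy with which a Gaussian sketch determines $\|A\|_q^q$ is governed, in the local minimax sense of Theorem~\ref{thm:lower}, by two quantities. One is the sampling error $\|A\|_{2q}^q/\sqrt k$, familiar from even $q$. The other comes from the spectrum below $\nu/\log k$, where the noise level $\nu$ is set by the Schatten-$4$ norm of the tail. One estimator attains both terms for every matrix, without being told anything about it.

The results have several limits. They control the error in probability, whereas~\eqref{eq:CC} is a statement about the variance of an unbiased estimator. The two parts of Theorem~\ref{thm:lower} use sketch sizes that differ by an absolute factor. This makes no difference under algebraic decay, but it matters when the spectrum has a large gap near index $k$. The lower bound concerns estimators that see $Y$ only. Finally, the constants in~\eqref{eq:constants} were chosen to keep the proofs short and are far too small for practical use. Finding good values for the cutoff and the polynomial degree, and tracking the dependence on $q$, remain open.

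\end{document}
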